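\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The relaxation gap in maximum hands-off control\\ of infinite-dimensional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For finite-dimensional linear systems, the $L^0$ optimal control problem has the same value as its $L^1$ relaxation and the same solutions as a class of non-convex problems.
Both facts rest on Lyapunov's convexity theorem, which is false in infinite dimensions.
This paper finds a substitute for every linear time-invariant system on a Banach space with finitely many inputs and an exact terminal constraint.
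Any continuous unsaturated control can be replaced, with the same final state and almost no increase in $L^1$ cost, by a control that is bang-off-bang outside a set of measure $\tau$.
The number $\tau$ depends only on the system.
For a single input, it is the least time needed to leave the origin and return, and it equals the worst-case gap between the $L^0$ and $L^1$ values over regular data.
A second, arithmetic index gives existence and equivalence for all feasible data.
In particular, the finite-dimensional theory holds for a hinged rectangular plate with one actuator exciting all modes if and only if the squared aspect ratio is rational.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} optimization is usually carried out by replacing the count of nonzero entries with a more tractable penalty, and its basic question is how much this replacement loses.
In control, the question arises for the \emph{maximum hands-off control}~\cite{NagQueNes16}, which performs a prescribed state transfer with the least $L^0$ norm, that is, the least total actuation time.
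See~\cite{Bal26} for a recent survey.

For finite-dimensional linear systems, nothing is lost.
The study~\cite{NagQueNes16} identifies the $L^0$ and $L^1$ optimal controls under normality.
The study~\cite{IkeKas19} shows without normality that the maximum hands-off controls exist and are the bang-off-bang $L^1$ optimal controls.
Ikeda~\cite{Ike24} proves that a large class of non-convex penalties always gives exactly the same solution set as the $L^0$ norm.
The proof uses Lyapunov's convexity theorem to turn any control into a bang-off-bang control with the same final state.

Flexible structures, diffusion processes, and delay systems have infinitely many states, and for them this step is unavailable.
Only the closure of the range of a vector integral is convex in general~\cite{Uhl69}, which does not suffice for an exact terminal constraint.
There is an abstract criterion for exact convexity~\cite{KinRob68,Kno75}, but it must be checked on every set of positive measure.
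For parabolic equations, bang-bang properties follow from null controllability on such sets~\cite{MizSei97,WanZha14}.
For the wave equation, feasible bang-off-bang controls may not exist~\cite{GugLeu08}.
The recent extensions of hands-off control use softer terminal conditions.
The study~\cite{IkeNag25} treats a bounded generator with a terminal penalty, and shows that a solution of the non-convex problem, if there is one, is $L^0$ optimal.
The study~\cite{GanKas26} proves an $L^0$--$L^1$ equivalence for parametrized finite-dimensional systems with a target set, under additional hypotheses.

This paper keeps the exact terminal constraint and allows an arbitrary strongly continuous semigroup.
Its main contribution is a bang-off-bang principle with a sharp defect, the \emph{loop index} $\tau$ (Theorem~\ref{thm:bob}).
For regular data, the $L^0$ and $L^1$ values then differ by at most $\tau$ at all but countably many horizons, however long.
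This constant is best possible for \emph{every} single-input system (Theorem~\ref{thm:gap}).
The index vanishes for systems that are null controllable in arbitrarily short time, and Ikeda's equivalence extends to their regular data.
For an undamped single-input structure, $\tau$ is $2\pi$ times the Beurling--Malliavin density of the excited frequencies.

The second contribution concerns arbitrary feasible data.
Existence, the bang-off-bang property, and the equivalence all hold when an \emph{aliasing index} $\alpha$ vanishes (Theorem~\ref{thm:always}).
This includes the equivalence theorem of~\cite{Ike24}.
It also includes hinged beams and certain plates, for number-theoretic reasons.
The growth of the frequencies alone cannot give such a result (Theorem~\ref{thm:rough}).

Section~\ref{sec:setting} states the problems and defines the two indices.
Section~\ref{sec:analysis} proves the theorems and shows how to compute the indices.
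Section~\ref{sec:example} applies them to beams, plates, a string, and a delay equation, and Section~\ref{sec:conclusion} lists what remains open.

\subsection*{Notations}

We write $\mu$ for Lebesgue measure and $\#$ for cardinality.
For $u=[u_1,\dots,u_m]^\top$ on $[0,T]$, put
\[
 \|u\|_{L^0}\triangleq\sum_{j}\mu(\{u_j\neq0\}),\qquad
 \|u\|_{L^p}^p\triangleq\sum_j\int_0^T|u_j|^p\,dt
\]
for $p=1,2$, and $\|u\|_{L^\infty}\triangleq\max_j\operatorname{ess\,sup}|u_j|$.
Controls are extended by zero to $\mathbb{R}$.
Convolution is written $*$, the Fourier transform is $\hat v(\omega)\triangleq\int e^{-i\omega t}v(t)\,dt$, and $\sinc z\triangleq(\sin z)/z$.
The vectors $e_1,\dots,e_m$ are the standard basis of $\mathbb{R}^m$, and $d(a)$ is the distance from $a\in\mathbb{R}$ to $\{0,\pm1\}$.

\section{Setting of Problems}\label{sec:setting}

\subsection{Maximum Hands-off Control}

Let $A$ generate a strongly continuous semigroup $S(t)$ on a real Banach space $X$, and let $Bu=\sum_{j=1}^m b_ju_j$ with $b_j\in X$.
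The system
\begin{equation}\label{eq:system}
 \dot x(t)=Ax(t)+Bu(t)
\end{equation}
has the final state $x(T)=S(T)x(0)+\Phi_Tu$, where
\[
 \Phi_Tu\triangleq\int_0^TS(T-t)Bu(t)\,dt .
\]
Boundary and point actuators are included by taking an extrapolation space for $X$.

A \emph{transfer} is a pair $\xi=(x_0,x_f)$ with $x_0=0$ or $x_f=0$.
For fixed $T$, any pair reduces to the transfer $(0,x_f-S(T)x_0)$.
The feasible controls form the set
\[
 \mathcal{U}(\xi,T)\triangleq\{u: S(T)x_0+\Phi_Tu=x_f,\ \|u\|_{L^\infty}\le1\}.
\]
A feasible control remains feasible for a longer horizon after \emph{padding} with zeros, at the end if $x_f=0$ and at the beginning otherwise.

\begin{problem}[maximum hands-off control]\label{prob:L0}
Minimize $\|u\|_{L^0}$ over $\mathcal{U}(\xi,T)$.
\end{problem}

The transfer is \emph{regular at $T_0$} if $\mathcal{U}(\xi,T_0)$ contains a continuous $u^c$ with $u^c(0)=u^c(T_0)=0$ and $\|u^c\|_{L^\infty}<1$.
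Proposition~\ref{prop:null} gives a large supply of regular transfers.

\subsection{Non-Convex Optimal Control Problems}

\begin{assumption}\label{ass:psi}
Each $\psi_j:[-1,1]\to\mathbb{R}$ is Borel measurable, $\psi_j(0)=0$, $\psi_j(\pm1)=1$, and $\psi_j(a)>|a|$ for $0<|a|<1$.
\end{assumption}

\begin{problem}\label{prob:psi}
Under Assumption~\ref{ass:psi}, minimize
$J(u)\triangleq\sum_j\int_0^T\psi_j(u_j(t))\,dt$ over $\mathcal{U}(\xi,T)$.
\end{problem}

Up to a positive factor, this covers the penalties of~\cite{Ike24}, such as the $L^p$ penalty with $0<p<1$ and the minimax concave and log-sum penalties.

Let $V_0$, $V_1$, and $V_\psi$ be the infima of $\|u\|_{L^0}$, $\|u\|_{L^1}$, and $J(u)$ over $\mathcal{U}(\xi,T)$.
A horizon $T$ is \emph{exceptional} for $\xi$ if $V_1(\xi,\cdot)$ is discontinuous at $T$.
This function is non-increasing, so at most countably many horizons are exceptional.

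The \emph{defect} of a control is
\[
 D(u)\triangleq\sum_j\mu(\{t:u_j(t)\notin\{0,\pm1\}\}),
\]
and $u$ is \emph{bang-off-bang} if $D(u)=0$.
For $\|u\|_{L^\infty}\le1$,
\begin{equation}\label{eq:basic}
 \|u\|_{L^1}\le\|u\|_{L^0}\le\|u\|_{L^1}+D(u).
\end{equation}

\subsection{Two Indices of a System}

A \emph{loop on $[0,T]$} is a bounded input $v$ supported in $[0,T]$ with $\Phi_Tv=0$.
If $v$ is a loop on $[0,T_1]$ and a scalar $h\in L^1$ is supported in $[0,T-T_1]$, then $v*h$ is a continuous loop on $[0,T]$, because
\begin{equation}\label{eq:conv}
 \Phi_T(v*h)=\int_0^{T-T_1} h(s)S(T-T_1-s)\Phi_{T_1}v\,ds=0 .
\end{equation}
Loops $v^1,\dots,v^m$ are \emph{independent} if $\det[\hat v^1,\dots,\hat v^m]\not\equiv0$.
The \emph{loop index} is
\[
 \tau\triangleq\inf(\tau_1+\dots+\tau_m)\in[0,\infty],
\]
where the infimum runs over independent loops $v^j$ on $[0,\tau_j]$.
For $m=1$, it is the infimal length of a nonzero loop.

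The \emph{aliasing index} is $\alpha\triangleq\inf_{\Delta>0}\Delta\,N(\Delta)\in[0,\infty]$, where
\[
 N(\Delta)\triangleq\dim\operatorname{span}\{S(k\Delta)b_j: k=0,1,\dots;\ 1\le j\le m\}.
\]

\begin{rmk}
A discrete-time system of order $n$ with step $\Delta$ has an $\ell^1$ optimal control with at most $n$ entries outside $\{0,\pm1\}$.
Its gap is therefore at most $n\Delta$, an estimate of Shapley--Folkman type~\cite{AubEke76}.
Both indices are analogues of $n\Delta$.
The lengths $\tau_j$ correspond to the controllability indices, and $N(\Delta)$ to the rank of the controllability matrix.
\end{rmk}

\section{Analysis and Computation}\label{sec:analysis}

\subsection{The Bang-off-Bang Principle and the Relaxation Gap}

The key step is to construct, for finite unions of intervals of total length greater than $\tau$, a loop that is concentrated on them and whose $L^2$ norm is comparable to its amplitude.
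This is done by counting dimensions, in the spirit of Landau~\cite{Lan67}.
We first prove a version of the classical exponential concentration of band-limited functions~\cite{Sle78}.
For $L>0$, let $\mathcal{P}_n$ be the space of real $L$-periodic trigonometric polynomials of degree at most $n$.

\begin{lemma}\label{lem:conc}
Let $F\subset\mathbb{R}/L\mathbb{Z}$ be a finite union of closed arcs, and let $\varepsilon>0$.
There is $\beta>0$ such that, for all large $n$, some subspace $\mathcal{Y}_n(F)\subset\mathcal{P}_n$ of codimension at most $2n(\mu(F)/L+\varepsilon)$ satisfies
\[
 \max_F|p|\le e^{-2\beta n}\|p\|_{L^\infty},\qquad p\in\mathcal{Y}_n(F).
\]
\end{lemma}
\begin{IEEEproof}
Take a finite union of open arcs $G\supset F$ with $\mu(G)\le\mu(F)+\varepsilon L/4$.
Take $\nu\ge1$ and $g\in\mathcal{P}_\nu$ with $0\le g\le1$, $g\ge3/4$ on $F$, and $g\le1/4$ outside $G$.
Put $r=\lfloor\varepsilon n/(4\nu)\rfloor$ and
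\[
 \chi=\sum_{r/2<k\le r}\binom rk g^k(1-g)^{r-k}\in\mathcal{P}_{r\nu}.
\]
By Hoeffding's inequality, $0\le\chi\le e^{-r/8}$ outside $G$, and $\chi\ge1-e^{-r/8}\ge1/2$ on $F$ for large $n$.

Place $M=2(n+r\nu)+1$ equally spaced nodes on the circle, and let $\mathcal{Y}_n(F)$ consist of the $p\in\mathcal{P}_n$ that vanish at the nodes in $G$.
There are at most $2n(\mu(F)/L+\varepsilon/2)+O(1)$ such nodes.
For $p\in\mathcal{Y}_n(F)$, we have $|\chi p|\le e^{-r/8}\|p\|_{L^\infty}$ at every node.
The polynomial $\chi p\in\mathcal{P}_{n+r\nu}$ is interpolated from its nodal values by normalized Dirichlet kernels, which are bounded by $1$.
Hence $|p|\le2Me^{-r/8}\|p\|_{L^\infty}$ on $F$, and any $\beta<\varepsilon/(64\nu)$ works.
\end{IEEEproof}

\begin{lemma}[concentrated loops]\label{lem:loop}
Let $E_1,\dots,E_m\subset(0,T)$ be finite unions of open intervals with
$\delta\triangleq\sum_j\mu(E_j)-\tau>0$.
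For every $\eta>0$, there is a continuous loop $w$ on $[0,T]$ such that $|w_j|\le\eta$ outside $E_j$ for all $j$, and
\[
 \|w\|_{L^\infty}\le1,\qquad\|w\|_{L^2}^2\ge\delta/100 .
\]
\end{lemma}
\begin{IEEEproof}
Take independent loops $v^j$ on $[0,\tau_j]$ with $\sum_j\tau_j\le\tau+\delta/4$.
Put $W=[\hat v^1,\dots,\hat v^m]$ and $\ell=\max\{0,-\log|\det W|\}$.
Below, $C$ denotes constants independent of $n$.

\emph{Step 1: choice of the period.}
The function $\det W$ is the Fourier transform of a nonzero bounded function of compact support.
By the Paley--Wiener theorem on the logarithmic integral~\cite{Koo}, $\int_{\mathbb{R}}\ell(\omega)(1+\omega^2)^{-1}d\omega<\infty$.
For $0<s_1<s_2$, it follows that
\[
 \int_{s_1}^{s_2}\sum_{k\ge1}\frac{\ell(ks)}{k^2}\,ds
 \le\int_{s_1}^\infty\ell(\omega)\sum_{k\ge\omega/s_2}\frac1{k^3}\,d\omega<\infty .
\]
We can thus fix $L>T$ with $\sum_k\ell(2\pi k/L)/k^2<\infty$.
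Kronecker's lemma then gives
\begin{equation}\label{eq:kron}
 \sum_{k=1}^n\ell(2\pi k/L)=o(n^2).
\end{equation}

\emph{Step 2: dimension count.}
Apply Lemma~\ref{lem:conc}, with $\varepsilon=\delta/(16mL)$ and a common $\beta$, to the $2m$ sets
\[
 F_j=[0,T]\setminus E_j,\qquad F_j'=[\max\{T-\tau_j,0\},L].
\]
Call $k\in\{1,\dots,n\}$ \emph{good} if $|\det W(2\pi k/L)|\ge e^{-\beta n}$.
By~\eqref{eq:kron}, $n-o(n)$ indices are good.
Let $\mathcal{H}_n$ consist of the $h\in\mathcal{P}_n^m$ whose $k$th Fourier coefficient vanishes unless $|k|$ is good.
Its dimension is $2mn-o(n)$.
For $h\in\mathcal{H}_n$, put
\[
 p=\sum_jv^j*h_j\in\mathcal{P}_n^m .
\]
This map multiplies the $k$th Fourier coefficient by $W(2\pi k/L)$.
Since $W$ is bounded on $\mathbb{R}$ and $|\det W|$ is even, Cramer's rule gives
\begin{equation}\label{eq:inverse}
 \|h\|_{L^\infty}\le Cne^{\beta n}\|p\|_{L^\infty}.
\end{equation}
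In particular, $h\mapsto p$ is injective.

Now require $h_j\in\mathcal{Y}_n(F_j')$ and $p_j\in\mathcal{Y}_n(F_j)$ for all $j$.
The number of linear conditions is at most
\[
 \frac{2n}L\sum_j\bigl(L+\tau_j-\mu(E_j)\bigr)+4m\varepsilon n
 \le2mn-\frac{5\delta n}{4L}.
\]
For large $n$, the resulting $p$ therefore form a space $\mathcal{Z}_n$ of dimension at least $\delta n/L$.

\emph{Step 3: an element of large energy.}
Put $t_k=kL/(8n)$ for $1\le k\le8n$, and consider the polyhedron of all $p\in\mathcal{Z}_n$ with $|p_j(t_k)|\le1$ for all $j,k$.
On it, Bernstein's inequality gives $\|p_j\|_{L^\infty}\le1+(\pi/8)\|p_j\|_{L^\infty}$, so $\|p\|_{L^\infty}\le2$.
The polyhedron is thus bounded, and it has a vertex $p$.
At least $\dim\mathcal{Z}_n$ of the samples of a vertex equal $\pm1$.
The rectangle rule at the $t_k$ is exact for $p_j^2$, so
\begin{equation}\label{eq:energy}
 \sum_j\int_0^Lp_j^2\,dt=\frac L{8n}\sum_{j,k}p_j(t_k)^2\ge\frac\delta8 .
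\end{equation}

\emph{Step 4: truncation.}
Let $h$ correspond to this vertex.
Let $h_j^\circ$ equal $h_j$ on $(0,T-\tau_j)$ and $0$ elsewhere on $\mathbb{R}$, with $h_j^\circ=0$ if $\tau_j\ge T$.
By~\eqref{eq:conv}, $w^\circ=\sum_jv^j*h_j^\circ$ is a continuous loop on $[0,T]$.

The $L$-periodization of $h_j^\circ$ differs from $h_j$ only on $F_j'$.
There the difference is at most $e^{-2\beta n}\|h\|_{L^\infty}\le Cne^{-\beta n}$, by~\eqref{eq:inverse}.
Periodization commutes with convolution, and it does not change $w^\circ$ on $[0,L]$.
Hence
\[
 \max_{[0,L]}|w_j^\circ-p_j|\le Cne^{-\beta n}\to0 .
\]
Together with~\eqref{eq:energy}, $\|p\|_{L^\infty}\le2$, and $|p_j|\le2e^{-2\beta n}$ on $F_j$, this shows that $w=w^\circ/3$ works for large $n$.
\end{IEEEproof}

The lower bound in Lemma~\ref{lem:loop} depends neither on $\eta$ nor on the number of intervals.
The lemma can therefore be applied repeatedly, as oscillation lemmas are in convex integration~\cite{DeLSze09}.

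\begin{theorem}[bang-off-bang principle]\label{thm:bob}
Let $u$ be continuous at almost every point of $[0,T]$, with $\|u\|_{L^\infty}<1$.
For every $\varepsilon>0$, there is $\bar u$ with $\|\bar u\|_{L^\infty}\le1$ such that
\[
 \Phi_T\bar u=\Phi_Tu,\quad D(\bar u)\le\tau,\quad\|\bar u\|_{L^1}\le\|u\|_{L^1}+\varepsilon .
\]
\end{theorem}
\begin{IEEEproof}
We may assume $\tau<\infty$.
Define
\[
 Q(u)\triangleq\sup_{\sigma>0}\sigma^2\max\Bigl\{0,\sum_j\mu(\{d(u_j)>\sigma\})-\tau\Bigr\}.
\]
Then $Q(u)=0$ if and only if $D(u)\le\tau$.
By Fatou's lemma, $Q$ is lower semicontinuous on $L^2$.

We claim that for any $u$ as in the theorem and any $\eta>0$, there is a continuous loop $w$ with
\begin{align}
 &\|u\pm w\|_{L^\infty}<1,\qquad\|w\|_{L^2}^2\ge Q(u)/800,\label{eq:step1}\\
 &\tfrac12\|u+w\|_{L^1}+\tfrac12\|u-w\|_{L^1}\le\|u\|_{L^1}+\eta .\label{eq:step2}
\end{align}
If $Q(u)=0$, take $w=0$.
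Otherwise, note that each set $\{d(u_j)>\sigma\}$ has the same measure as its interior, by the continuity assumption.
Hence there are $\sigma>0$ and finite unions of open intervals $E_j\subset\{d(u_j)>\sigma\}$ with
$\sigma^2(\sum_j\mu(E_j)-\tau)\ge Q(u)/2$.
Let $w$ be $\sigma/2$ times the loop of Lemma~\ref{lem:loop}.
This gives the $L^2$ bound.
Almost everywhere on $E_j$, we have $\sigma<|u_j|<1-\sigma$.
There, $|u_j\pm w_j|\le1-\sigma/2$, and the mean of $|u_j+w_j|$ and $|u_j-w_j|$ is $|u_j|$.
Outside $E_j$, the component $w_j$ can be made as small as we wish.
The claim follows.

Let $\epsilon_0,\epsilon_1,\dots$ be independent uniform random signs.
Put $u^0=u$ and $u^{k+1}=u^k+\epsilon_kw^k$, where $w^k$ is given by the claim for $u^k$ and $\eta=2^{-k-1}\varepsilon$.
Thus $w^k$ is a function of $\epsilon_0,\dots,\epsilon_{k-1}$, and each $u^k$ again satisfies the hypotheses on $u$.
The increments are orthogonal in mean square, and $\|u^k\|_{L^\infty}<1$.
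Consequently,
\[
 \sum_k\mathbb{E}\|w^k\|_{L^2}^2\le mT .
\]
So $u^k$ converges in mean square to a random control $\bar u$, and a subsequence converges in $L^2$ almost surely.
Almost surely, $\|\bar u\|_{L^\infty}\le1$ and $\Phi_T\bar u=\Phi_Tu$.
Also $Q(u^k)\to0$ almost surely by~\eqref{eq:step1}, and hence $Q(\bar u)=0$.
Finally, \eqref{eq:step2} gives $\mathbb{E}\|\bar u\|_{L^1}\le\|u\|_{L^1}+\varepsilon$.
Some outcome therefore has all the required properties.
\end{IEEEproof}

The next observation links the defect to the two problems.
Let $\mathcal{U}^*$ be the set of bang-off-bang $u\in\mathcal{U}(\xi,T)$ with $\|u\|_{L^1}=V_1$.

\begin{lemma}\label{lem:equiv}
Suppose that there are feasible bang-off-bang controls with $L^1$ norms arbitrarily close to $V_1$.
Then $V_0=V_\psi=V_1$, and $\mathcal{U}^*$ is the solution set of both Problem~\ref{prob:L0} and Problem~\ref{prob:psi}.
\end{lemma}
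\begin{IEEEproof}
Each of $\|u\|_{L^0}$ and $J(u)$ is at least $\|u\|_{L^1}$, with equality if and only if $D(u)=0$.
Hence both infima equal $V_1$, and both are attained exactly on $\mathcal{U}^*$.
\end{IEEEproof}

\begin{theorem}[relaxation gap]\label{thm:gap}
The following hold for every system~\eqref{eq:system}.
\begin{enumerate}
\item[(i)] If $\xi$ is regular at $T_0$ and $T_0\le T'<T$, then $V_0(\xi,T)\le V_1(\xi,T')+\tau$.
In particular, at every non-exceptional $T>T_0$,
\begin{equation}\label{eq:gap}
 0\le V_0(\xi,T)-V_1(\xi,T)\le\tau .
\end{equation}
\item[(ii)] If $\tau=0$, then for $\xi$ and $T$ as in~\eqref{eq:gap} we have $V_0=V_\psi=V_1$, and Problems~\ref{prob:L0} and~\ref{prob:psi} have the same solution set $\mathcal{U}^*$.
\item[(iii)] If $m=1$, the supremum of $V_0-V_1$ over all $\xi$ and $T$ as in~\eqref{eq:gap} equals $\tau$.
If also $\psi_1$ is continuous at $0$, the supremum of $V_0-V_\psi$ equals $\tau$ as well.
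\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take $u\in\mathcal{U}(\xi,T')$ and the control $u^c$ from the definition of regularity, and pad both to $[0,T]$.
For $0<s<T-T'$, let $\rho$ be the uniform probability density on $[0,s]$ if $x_f=0$, and on $[-s,0]$ otherwise.
For $\theta\in(0,1)$, put
\[
 \tilde u=u^c+(1-\theta)(u-u^c)*\rho .
\]
The difference $u-u^c$ is a padded loop on $[0,T']$.
By~\eqref{eq:conv}, $\tilde u$ is continuous and performs the transfer in time $T$.
With $r_s=\|u^c-u^c*\rho\|_{L^\infty}$, we have
\begin{align*}
 \|\tilde u\|_{L^\infty}&\le1-\theta+\theta\|u^c\|_{L^\infty}+r_s,\\
 \|\tilde u\|_{L^1}&\le\|u\|_{L^1}+mT(\theta+r_s).
\end{align*}
Since $u^c$ is uniformly continuous on $\mathbb{R}$, $r_s\to0$ as $s\to0$.
Choose first $\theta$ and then $s$ small, and apply Theorem~\ref{thm:bob} to $\tilde u$.
For every $\varepsilon>0$, this yields $\bar u\in\mathcal{U}(\xi,T)$ with $D(\bar u)\le\tau$ and $\|\bar u\|_{L^1}\le\|u\|_{L^1}+\varepsilon$.
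Now take the infimum over $u$, and let $T'\uparrow T$ if $T$ is non-exceptional.
Statement (i) follows from~\eqref{eq:basic}, and (ii) from Lemma~\ref{lem:equiv}.

For (iii), the upper bounds follow from (i) and $V_\psi\ge V_1$, and the case $\tau=0$ follows from (ii).
Let $0<T_0<\tau$ and $\varepsilon\in(0,1)$.
Put $u^c(t)=\varepsilon\sin(\pi t/T_0)$ on $[0,T_0]$ and $\xi=(0,\Phi_{T_0}u^c)$.
For $T_0<T<\tau$, there is no nonzero loop on $[0,T]$, so the padded $u^c$ is the only feasible control.
These horizons are non-exceptional, and $V_0=T_0$.
As $\varepsilon\to0$, we have $V_1\to0$, and also $V_\psi\to0$ if $\psi_1$ is continuous at $0$.
It remains to let $T_0\uparrow\tau$.
\end{IEEEproof}

\begin{rmk}
For a single input, $\tau=0$ is thus necessary and sufficient for the gap in~\eqref{eq:gap} to vanish identically.
When $\tau>0$, no continuous penalty satisfying Assumption~\ref{ass:psi} has a smaller worst-case gap than the $L^1$ norm.
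\end{rmk}

\subsection{Existence and Equivalence for All Feasible Data}

Theorem~\ref{thm:gap} needs regular data and does not assert that $\mathcal{U}^*$ is non-empty.
The aliasing index removes both restrictions, because it produces loops supported in arbitrary measurable sets.

\begin{lemma}\label{lem:alias}
If $E_1,\dots,E_m\subset[0,T]$ are measurable and $\sum_j\mu(E_j)>\alpha$, then there is a nonzero loop $v$ on $[0,T]$ with $v_j=0$ outside $E_j$ for all $j$.
\end{lemma}
\begin{IEEEproof}
Choose $\Delta$ with $\sum_j\mu(E_j)>\Delta N(\Delta)$.
For $t\in[0,\Delta)$, let $I(t)=\{(k,j):t+k\Delta\in E_j\}$.
The map $I$ takes finitely many values, and $\int_0^\Delta\#I(t)\,dt=\sum_j\mu(E_j)$.
Hence $I(t)$ equals a fixed set $I$ with $\#I>N(\Delta)$ on a set $G$ of positive measure.

Let $K$ be the largest $k$ occurring in $I$.
By the definition of $N(\Delta)$, there is a nontrivial relation
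\[
 y\triangleq\sum_{(k,j)\in I}c_{kj}S((K-k)\Delta)b_j=0 .
\]
Put $v_j=c_{kj}$ on $G+k\Delta$ for $(k,j)\in I$, and $v_j=0$ elsewhere.
Then $v\ne0$ and $\Phi_Tv=\int_GS(T-t-K\Delta)y\,dt=0$.
\end{IEEEproof}

We combine this with the extreme point argument of~\cite{Lin66,KinRob68}.

\begin{theorem}[existence and equivalence]\label{thm:always}
Let $\mathcal{U}(\xi,T)$ be non-empty.
Then some $L^1$ optimal control has defect at most $\alpha$, and hence $V_0-V_1\le\alpha$.
If $\alpha=0$, then $\mathcal{U}^*$ is non-empty and is the solution set of both Problem~\ref{prob:L0} and Problem~\ref{prob:psi}.
\end{theorem}
\begin{IEEEproof}
The set $\mathcal{U}(\xi,T)$ is convex and weakly compact in $L^2$, and the $L^1$ norm is convex and weakly lower semicontinuous.
So the $L^1$ optimal controls form a non-empty weakly compact convex set, which has an extreme point $u$.

Suppose that $D(u)>\alpha$.
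For small $\sigma>0$, Lemma~\ref{lem:alias} applies to $E_j=\{d(u_j)>\sigma\}$.
Scale the resulting loop so that $\|v\|_{L^\infty}\le\sigma$.
Then $u\pm v$ are feasible, and $\|u+v\|_{L^1}+\|u-v\|_{L^1}=2\|u\|_{L^1}$.
Both are therefore optimal, which contradicts extremality.
The other assertions follow from~\eqref{eq:basic} and Lemma~\ref{lem:equiv}.
\end{IEEEproof}

\begin{rmk}
If $\dim X<\infty$, then $N(\Delta)\le\dim X$ and $\alpha=0$.
This recovers \cite[Theorem 2]{Ike24}.
Theorem~\ref{thm:always} needs much less, namely $N(\Delta)=o(1/\Delta)$ along one sequence of sampling periods.
\end{rmk}

\subsection{Computation of the Indices}

The loop index is bounded in terms of the null control time.

\begin{proposition}\label{prop:null}
Let $H\subset X$ be an $S(t)$-invariant subspace, with its own norm, that contains $\Phi_tu$ for all $t$ and all bounded $u$.
Suppose that each $y\in H$ can be steered to $0$ in time $T_1$ by an input with $\|u\|_{L^1}\le C\|y\|_H$.
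\begin{enumerate}
\item[(i)] We have $\tau\le mT_1$.
In particular, null controllability in arbitrarily short time implies $\tau=0$.
\item[(ii)] If $S(t)$ is uniformly bounded on $H$, $x_0$ is in the domain of $A$, and $x_0,Ax_0\in H$, then $(x_0,0)$ is regular at some $T_0$.
\end{enumerate}
\end{proposition}

Both indices can also be estimated from the spectrum.
Call the system \emph{modal} if there are continuous real-linear maps $f_k:X\to\mathbb{C}$ that separate points and satisfy $f_k(S(t)x)=e^{\lambda_kt}f_k(x)$.
Its \emph{excited spectrum} $\Lambda$ consists of the $\lambda_k$ with $f_k(b_j)\ne0$ for some $j$, and of their conjugates.

\begin{proposition}\label{prop:modal}
For a modal system, the following hold.
\begin{enumerate}
\item[(i)] If $\sum_{\lambda\in\Lambda\setminus\{0\}}1/|\lambda|<\infty$, then $\tau=0$.
\item[(ii)] If $m=1$ and $\Lambda=i\Omega$ with $\Omega\subset\mathbb{R}$ discrete, then $\tau$ is $2\pi$ times the Beurling--Malliavin density of $\Omega$.
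In particular, $\tau=2\pi\kappa$ if $\#(\Omega\cap[0,R])=\kappa R+O(\sqrt R)$.
\item[(iii)] $N(\Delta)\le m\cdot\#\{e^{\lambda\Delta}:\lambda\in\Lambda\}$.
\end{enumerate}
\end{proposition}

The two propositions are proved in the Appendix.
Section~\ref{sec:example} shows that the frequencies $\pm k^2$ give $\alpha=0$.
By the next theorem, an arbitrarily slowly growing perturbation of them can destroy the conclusion of Theorem~\ref{thm:always}.
Thus $\alpha$ cannot be replaced by $\tau$ there, and Theorem~\ref{thm:bob} does not extend to all feasible controls.

\begin{theorem}[failure for rough data]\label{thm:rough}
Let $\vartheta(k)\to\infty$.
There is a single-input modal system with frequencies $\pm k^2+o(\vartheta(k))$ and $\tau=0$ that has the following property.
For all $T\in(0,2\pi]$ and $\varepsilon>0$, some transfer has $V_0=T$ and $V_1<\varepsilon$.
\end{theorem}
\begin{IEEEproof}
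We may assume $\vartheta(k)\le k$.
By \cite[Theorem 2]{KozOle01}, there is a symmetric set $\Omega=\{\pm k^2+o(\vartheta(k))\}\subset\mathbb{Z}$ such that every measurable function on $[0,2\pi]$ is the almost everywhere sum of a trigonometric series with frequencies in $\Omega$.
On complex $\ell^2$, viewed as a real space, consider
\[
 \dot x_\omega=i\omega x_\omega+u/(1+\omega),\qquad\omega\in\Omega,\ \omega\ge0 .
\]
Proposition~\ref{prop:modal}(i) gives $\tau=0$.

Let $\mathcal{K}=\{u:\|u\|_{L^\infty}\le1\}$, which is complete in the $L^1$ metric on $[0,T]$.
For real $g\in L^2$, let $\mathcal{C}_g$ be the set of $u\in\mathcal{K}$ for which some loop $v$ satisfies $u+v\in\mathcal{K}$ and $\int gv\,dt\ge1$.
Such loops are bounded by $2$, so $\mathcal{C}_g$ is closed by weak compactness in $L^2$.

We show that $\mathcal{C}_g$ has empty interior.
Let $u\in\mathcal{K}$.
There is a real trigonometric polynomial $p$ with frequencies in $\Omega$ such that $|g-p|\le1/(4T)$ outside a set $G$ of arbitrarily small measure.
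Let $\tilde u$ equal $\sgn(g-p)$ on $G$ and $u$ elsewhere.
If $v$ is a loop with $\tilde u+v\in\mathcal{K}$, then $\int pv\,dt=0$, and $(g-p)v\le0$ on $G$.
Hence $\int gv\,dt=\int(g-p)v\,dt\le1/2$, so $\tilde u\notin\mathcal{C}_g$.

The sets $\{u\in\mathcal{K}:\|u\|_{L^0}\le T-1/n\}$ are also closed and have empty interior.
Let $g$ run through a countable dense subset of $L^2$.
By Baire's theorem, some $u\in\mathcal{K}$ with $\|u\|_{L^1}<\varepsilon$ avoids all these sets and all the $\mathcal{C}_g$.
Then $\|u\|_{L^0}=T$, and $u$ is the only feasible control for $(0,\Phi_Tu)$.
\end{IEEEproof}

\section{Examples}\label{sec:example}

\subsection{Beams}

The hinged beam $y_{tt}+y_{ssss}=\sum_jb_j(s)u_j(t)$ on $(0,\pi)$ has the frequencies $\pm k^2$.
Let $q$ be a product of $r$ distinct odd primes, and put $\Delta=2\pi/q$.
The squares occupy $(p+1)/2$ residue classes modulo an odd prime $p$.
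By the Chinese remainder theorem and Proposition~\ref{prop:modal}(iii),
\[
 \Delta N(\Delta)\le4\pi m\prod_{p\mid q}\frac{p+1}{2p}\le4\pi m\left(\frac23\right)^r .
\]
Hence $\alpha=0$.
For any actuators and any feasible transfer, a maximum hands-off control exists, every such control is bang-off-bang, and Problems~\ref{prob:L0} and~\ref{prob:psi} have the same solutions.
Residues of squares were used earlier, for other questions on gap series, in~\cite{Ale98} and \cite[Proposition 3.6]{KozOle01}.

The eigenvalues of a cantilever beam and of the one-dimensional heat equation also grow like $k^2$, even with smooth variable coefficients.
These systems have $\tau=0$, so Theorem~\ref{thm:gap}(ii) applies to them.

\subsection{Rectangular Plates}

Consider the hinged plate $y_{tt}+\nabla^4y=bu$ on $(0,\pi)\times(0,\pi/\sqrt\gamma)$, where the single actuator $b$ excites every mode.
Its frequencies are $\pm(k^2+\gamma l^2)$ with $k,l\ge1$.

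First let $\gamma=a/c$ with positive integers $a,c$.
For a prime $p\equiv-1\pmod{8ac}$, quadratic reciprocity shows that $-ac$ is not a square modulo $p$.
So if $p$ divides $ck^2+al^2$, then it divides $k$ and $l$, and $p^2$ divides $ck^2+al^2$.
The integers $\pm(ck^2+al^2)$ therefore miss at least $p-1$ classes modulo $p^2$.
Let $q=\prod p^2$ over finitely many such primes, and put $\Delta=2\pi c/q$.
Then
\[
 \Delta N(\Delta)\le2\pi c\prod_p\left(1-\frac{p-1}{p^2}\right).
\]
By Dirichlet's theorem, $\sum1/p$ diverges over these primes, so $\alpha=0$.

Now let $\gamma$ be irrational.
The numbers $k^2+\gamma l^2$ are distinct, and $\pi R/(4\sqrt\gamma)+O(\sqrt R)$ of them lie in $[0,R]$.
By Proposition~\ref{prop:modal}(ii), $\tau=\pi^2/(2\sqrt\gamma)$.

Thus the finite-dimensional conclusions hold in full when $\gamma$ is rational.
When $\gamma$ is irrational, they fail, and the worst-case gap in Theorem~\ref{thm:gap}(iii) is exactly half the area of the plate.

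\subsection{A String}

The proof of Theorem~\ref{thm:gap}(iii) uses horizons shorter than $\tau$, but the full gap can persist at all longer horizons.
Take $y_{tt}=y_{ss}+bu$ on $(0,\pi)$ with fixed ends and all modes excited.
Then $\Omega=\mathbb{Z}\setminus\{0\}$ and $\tau=2\pi$.
Let $\xi=(0,\Phi_{2\pi}(\varepsilon\sin))$ with $\varepsilon\in(0,1)$, and let $T\ge2\pi$.
The $2\pi$-periodization of any feasible control is $\varepsilon\sin(t-T)$ plus a constant, which is nonzero almost everywhere.
Hence $V_0\ge2\pi$, whereas $V_1\le4\varepsilon$.

\subsection{A Delay Equation}

When $\tau>0$, the two problems may have no common solution.
Consider
\[
 \dot y(t)=y(t-1)+u(t),\qquad X=\mathbb{R}\times L^2(-1,0).
\]
The loops on $[0,T]$ are $\dot y-y(\cdot-1)$ with Lipschitz $y$ supported in $[0,T-1]$, so $\tau=1$.

Let $\zeta$ be $1$-periodic with $\zeta(0)=0$.
Let $\dot\zeta(t)$ equal $\frac12\sin^2(4\pi t)$ on $[0,\frac14]$, $-\frac12\sin^2(4\pi t)$ on $[\frac12,\frac34]$, and $0$ on the rest of $[0,1]$.
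For an integer $n\ge1$, put $z(t)=\zeta(nt)/n$ on $[0,1]$ and $z=0$ elsewhere.
Take $x_f=0$, any $T\ge2$, and the initial state $y(0)=0$, $y(t-1)=\dot z(t)$ for $t\in(0,1)$.
Both
\[
 u^1=-\dot z\qquad\text{and}\qquad u^2=-z(\cdot-1)
\]
are feasible, and $u^1$ shows that the transfer is regular.

We claim that $u^1$ is the only maximum hands-off control.
Let $u$ be feasible with solution $y$, and recall that $\dot y=0$ almost everywhere on $\{t\ge0:y(t)=0\}$.
For almost every $t\in(0,1)$, there are two cases.
If $y(t)=0$, then $u(t)=-\dot z(t)$.
If $y(t)\ne0$, then $u(t+k)=-y(t+k-1)\ne0$ for the first integer $k\ge1$ with $y(t+k)=0$.
So $u$ is nonzero at one or more of the times $t,t+1,\dots$ whenever $\dot z(t)\ne0$.
This gives $\|u\|_{L^0}\ge\|u^1\|_{L^0}$.

Equality forces $y=0$ on the subintervals of $[0,1]$ where $z$ is constant.
It also forces $u=0$, and thus $\dot y=\dot z$, almost everywhere on $\{y\ne0\}\cap(0,1)$.
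On a component of this set, $y$ would be strictly monotone and vanish at both ends, which is impossible.
Hence $y=0$ and $u=u^1$ on $[0,1]$, and equality of the $L^0$ norms gives $u=0$ afterwards.
This proves the claim.

On the other hand, $J(u^1)\ge\|u^1\|_{L^1}=1/8$, while $J(u^2)\le\sup_{|a|\le1/n}\psi_1(a)$.
For any penalty continuous at $0$ and for large $n$, the maximum hands-off control therefore does not solve Problem~\ref{prob:psi}, at any horizon $T\ge2$.
This applies to all six penalties listed in~\cite{Ike24}.

\section{Conclusion}\label{sec:conclusion}

This paper has proved a substitute for Lyapunov's convexity theorem that applies to every linear time-invariant system with finitely many inputs.
On regular data, the loop index bounds the loss caused by relaxing the $L^0$ norm, and for a single input it is the exact worst-case loss.
When the aliasing index vanishes, existence and equivalence hold for all feasible data, as they do in finite dimensions.

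Three questions remain open here.
Sharpness has been proved only for $m=1$.
When $\tau=0<\alpha$, the common solution set in Theorem~\ref{thm:gap}(ii) has not been shown to be non-empty, and the cantilever beam is a natural test case.
Finally, the controls obtained may switch infinitely often, and no rate is given for their approximation by controls with finitely many switches.

\appendix
\section*{Proof of Proposition~\ref{prop:null}}

(i) Fix $s>0$.
Let $v^j$ equal $e_j$ on $[0,s]$, followed on $[s,s+T_1]$ by an input that steers $\Phi_se_j$ to $0$.
The determinant of $[v^1,\dots,v^m]$ in the convolution algebra equals $t^{m-1}/(m-1)!$ on $(0,s)$.
Hence $\det[\hat v^1,\dots,\hat v^m]\not\equiv0$.
Convolving each $v^j$ with the indicator of $[0,s]$ gives independent bounded loops on $[0,T_1+2s]$, by the identity in~\eqref{eq:conv}.
Now let $s\to0$.

(ii) Let $y=S(t_0)x_0$ with $t_0\ge0$.
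Let $u^0$ and $u^1$ steer $y$ and $Ay$ to $0$ in time $T_1$, with the assumed bound.
Put $T_2=T_1+1$ and
\[
 u(t)=\int_0^1\bigl(u^0(t-s)+(1-s)u^1(t-s)\bigr)\,ds .
\]
This function is continuous on $\mathbb{R}$, supported in $[0,T_2]$, and bounded by a constant $C'$ independent of $t_0$.
It steers $y$ to $0$, because
\[
 \Phi_{T_2}u=\int_0^1\frac d{ds}\bigl[(1-s)S(T_2-s)y\bigr]\,ds=-S(T_2)y .
\]
Take an integer $n>C'$, concatenate these controls for $t_0=0,T_2,\dots,(n-1)T_2$, and divide by $n$.
Each piece cancels the fraction $1/n$ of the free motion of $x_0$.
Hence $(x_0,0)$ is regular at $nT_2$.

\section*{Proof of Proposition~\ref{prop:modal}}

For a bounded real $v$ supported in $[0,T]$, the input $ve_j$ is a loop if $\hat v(-i\lambda)=0$ for all $\lambda\in\Lambda$.
For $m=1$, this condition is also necessary.

(i) We use a classical product construction (cf.~\cite{LuxKor71}).
Enumerate $\Lambda\setminus\{0\}$ as $z_1,z_2,\dots$.
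For $\varepsilon>0$ and an integer $K$, put
\begin{align*}
 F(\omega)={}&\omega\,\sinc^{2K+3}(\varepsilon\omega)\prod_{k\le K}\Bigl(1+\frac{\omega^2}{z_k^2}\Bigr)\\
 &\times\prod_{k>K}\Bigl(1+\frac{\omega^2}{z_k^2}\Bigr)\sinc^2\frac{2\omega}{|z_k|}.
\end{align*}
The product converges locally uniformly to a nonzero entire function that vanishes on $-i\Lambda$.
For real $y$, we have $(1+y^2)\sinc^2(2y)\le1$.
Indeed, this is clear for $|y|\ge1$, and for $|y|<1$ it follows from $|\sinc2y|\le\cos y$ and $|y|\le|\tan y|$.
The partial products are therefore bounded on $\mathbb{R}$ by a fixed multiple of $(1+\omega^2)^{-1}$.
Their exponential type is at most
\[
 a=(2K+3)\varepsilon+4\sum_{k>K}|z_k|^{-1}.
\]
By the Paley--Wiener theorem and dominated convergence, $F$ is the transform of a bounded function supported in $[-a,a]$.
Translate this function to $[0,2a]$, and let $v$ be a nonzero real or imaginary part of it.
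Since $\Lambda$ is closed under conjugation, $\hat v$ still vanishes on $-i\Lambda$.
Thus $ve_1,\dots,ve_m$ are independent loops, and $a$ can be made arbitrarily small.

(ii) By duality and the symmetry of $\Omega$, a nonzero loop on $[0,T]$ exists if and only if $\{e^{i\omega t}\}_{\omega\in\Omega}$ is incomplete in $L^1(0,T)$.
The Beurling--Malliavin theorem~\cite{BeuMal67,Koo} states that the infimum of such $T$ is $2\pi$ times the Beurling--Malliavin density of $\Omega$.
This density equals $\kappa$ whenever the signed counting function $n_\Omega$ satisfies $\int_{\mathbb{R}}|n_\Omega(R)-\kappa R|(1+R^2)^{-1}dR<\infty$.

(iii) Suppose that the set $\{e^{\lambda\Delta}:\lambda\in\Lambda\}$ is finite, and let $P$ be the real monic polynomial with these numbers as simple roots.
Then $f_k(P(S(\Delta))b_j)=P(e^{\lambda_k\Delta})f_k(b_j)=0$ for all $k$ and $j$.
Hence $P(S(\Delta))b_j=0$, and $N(\Delta)\le m\deg P$.

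\begin{thebibliography}{99}

\bibitem{NagQueNes16}
M.~Nagahara, D.~E. Quevedo, and D.~Ne\v{s}i\'{c}, ``Maximum hands-off control: a paradigm of control effort minimization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~3, pp. 735--747, 2016.

\bibitem{Bal26}
L.~Ballotta \emph{et al.}, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.

\bibitem{IkeKas19}
T.~Ikeda and K.~Kashima, ``On sparse optimal control for general linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~5, pp. 2077--2083, 2019.

\bibitem{Ike24}
T.~Ikeda, ``Non-convex optimization problems for maximum hands-off control,'' arXiv:2402.10402, 2024.

\bibitem{Uhl69}
J.~J. Uhl, Jr., ``The range of a vector-valued measure,'' \emph{Proc. Amer. Math. Soc.}, vol.~23, pp. 158--163, 1969.

\bibitem{KinRob68}
J.~F.~C. Kingman and A.~P. Robertson, ``On a theorem of Lyapunov,'' \emph{J. London Math. Soc.}, vol.~43, pp. 347--351, 1968.

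\bibitem{Kno75}
G.~Knowles, ``Lyapunov vector measures,'' \emph{SIAM J. Control}, vol.~13, pp. 294--303, 1975.

\bibitem{MizSei97}
V.~J. Mizel and T.~I. Seidman, ``An abstract bang-bang principle and time-optimal boundary control of the heat equation,'' \emph{SIAM J. Control Optim.}, vol.~35, pp. 1204--1216, 1997.

\bibitem{WanZha14}
G.~Wang and C.~Zhang, ``Observability inequalities from measurable sets for some evolution equations,'' arXiv:1406.3422, 2014.

\bibitem{GugLeu08}
M.~Gugat and G.~Leugering, ``$L^\infty$-norm minimal control of the wave equation: on the weakness of the bang-bang principle,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~14, no.~2, pp. 254--283, 2008.

\bibitem{IkeNag25}
T.~Ikeda and M.~Nagahara, ``Sparse optimal control for infinite-dimensional linear systems with applications to graphon control,'' arXiv:2507.18030, 2025.

\bibitem{GanKas26}
S.~Ganguly and K.~Kashima, ``Robust maximum hands-off optimal control: existence, maximum principle, and $L^0$-$L^1$ equivalence,'' arXiv:2601.07256, 2026.

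\bibitem{AubEke76}
J.-P. Aubin and I.~Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol.~1, pp. 225--245, 1976.

\bibitem{Lan67}
H.~J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, pp. 37--52, 1967.

\bibitem{Sle78}
D.~Slepian, ``Prolate spheroidal wave functions, Fourier analysis, and uncertainty---V: The discrete case,'' \emph{Bell Syst. Tech. J.}, vol.~57, pp. 1371--1430, 1978.

\bibitem{Koo}
P.~Koosis, \emph{The Logarithmic Integral}, vols. I and II. Cambridge University Press, 1988 and 1992.

\bibitem{DeLSze09}
C.~De~Lellis and L.~Sz\'ekelyhidi, Jr., ``The Euler equations as a differential inclusion,'' \emph{Ann. of Math.}, vol.~170, pp. 1417--1436, 2009.

\bibitem{Lin66}
J.~Lindenstrauss, ``A short proof of Liapounoff's convexity theorem,'' \emph{J. Math. Mech.}, vol.~15, pp. 971--972, 1966.

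\bibitem{KozOle01}
G.~Kozma and A.~Olevski\u{\i}, ``Menshov representation spectra,'' \emph{J. Anal. Math.}, vol.~84, pp. 361--393, 2001.

\bibitem{Ale98}
A.~B. Aleksandrov, ``Lacunary series and pseudocontinuations. An arithmetic approach,'' \emph{St. Petersburg Math. J.}, vol.~9, no.~1, 1998.

\bibitem{LuxKor71}
W.~A.~J. Luxemburg and J.~Korevaar, ``Entire functions and M\"untz--Sz\'asz type approximation,'' \emph{Trans. Amer. Math. Soc.}, vol.~157, pp. 23--37, 1971.

\bibitem{BeuMal67}
A.~Beurling and P.~Malliavin, ``On the closure of characters and the zeros of entire functions,'' \emph{Acta Math.}, vol.~118, pp. 79--93, 1967.

\end{thebibliography}

\end{document}
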